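# A Short Proof of the Faithful Rounding Conditions for the Compensated Horner Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langlois and Louvet proved that the compensated Horner algorithm evaluates a polynomial faithfully whenever the condition number is below an explicit threshold. This note gives a short proof of their theorem, with a slightly larger threshold. The assumptions are theirs: binary floating point data, rounding to nearest, no underflow or overflow, and $2n\mathbf u<1$ for degree $n$ and unit roundoff $\mathbf u$. The error analysis reduces to one linear inequality, used twice, which bounds the residuals of Horner's rule in terms of themselves. A midpoint argument then gives faithfulness. The same lemmas yield their running time test, which is defined when $2(n+1)\mathbf u<1$.

## 1 Introduction

### 1.1 Motivation

Horner's rule loses accuracy when the terms of $p(x)=\sum_{i=0}^n a_ix^i$ cancel. The compensated Horner algorithm of Graillat, Langlois and Louvet [2] collects the rounding errors of this rule, evaluates them as a second polynomial, and adds that value to the first result. Under the assumptions of Section 1.2, Langlois and Louvet [7, Theorem 7] proved that the corrected result is a faithful rounding of $p(x)$ as soon as

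$$
\operatorname{cond}(p,x)<\frac{1-\mathbf u}{2+\mathbf u}\,\mathbf u\,\gamma_{2n}^{-2},
\qquad\text{where}\quad \gamma_k=\frac{k\mathbf u}{1-k\mathbf u}. \tag{1}
$$

Their proof has five ingredients:

- (a) the classical analysis of Horner's rule by products of factors $1+\varepsilon$, adapted to a sum of two polynomials;
- (b) a bound on the polynomial formed by the rounding errors;
- (c) a forward error bound for the final result;
- (d) a sign discussion, which turns (c) into a lower bound on the magnitude of that result;
- (e) a faithfulness criterion quoted from Rump, Ogita and Oishi (see [10]).

Later work widened the scope of this analysis. Graillat, Langlois and Louvet [3] iterate the compensation to simulate $K$ times the working precision. Lange and Rump [6] obtain faithful results for general expressions evaluated in a pair arithmetic, by an induction over the expression.

Our aim is instead to shorten the proof. We replace (a) and (b) by a single estimate (Lemma 1 in Section 2). The size $E$ of the residuals of Horner's rule and the size $A$ of its data satisfy $E\le k\mathbf u(A+E)$, and this inequality is the same as $E\le\gamma_kA$. No product of rounding factors and no inductive error bound is needed. We then prove a form of (e) relative to the exact value (Lemma 3), which removes (c) and (d). This gives the a priori condition (Theorem 4 in Section 3), and also the dynamic condition of [7] (Theorem 5 in Section 4).

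Several of the ideas are borrowed. The identity in Lemma 1 is the error free transformation of [2], and its repeated use is the principle of [3]. Correcting a polynomial value through the residuals of Horner's recurrence is older; see Rump and Böhm [9]. The local estimate (6) is that of the classical running error analysis [4, §5.1]. Lemma 3 is a variant of the criterion in [10], and we claim no novelty for its statement. The contribution is to close the running error estimate on itself, so that one short argument handles both passes of the algorithm.

### 1.2 Notations

We work in one binary IEEE-754 format with precision $t$ and unit roundoff $\mathbf u=2^{-t}$. The set of floating point numbers, including zero, is $\mathbb F$. Rounding to nearest is written $\operatorname{fl}$, and $\oplus,\otimes,\oslash$ are the rounded operations. As in [7], **we assume throughout that no underflow or overflow occurs**.

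Two elementary properties of this arithmetic are used. The first is the standard model [4, Chap. 2]: each rounding satisfies

$$
|\operatorname{fl}(z)-z|\le \mathbf u\,|z| \quad\text{and}\quad |\operatorname{fl}(z)-z|\le \mathbf u\,|\operatorname{fl}(z)|. \tag{2}
$$

The second is the spacing of $\mathbb F$:

$$
|f-g|\ge \mathbf u\max(|f|,|g|)\qquad\text{for distinct } f,g\in\mathbb F. \tag{3}
$$

Indeed, if $2^j<|g|\le 2^{j+1}$, the gaps on both sides of $g$ have length at least $2^{j+1}\mathbf u\ge\mathbf u|g|$.

A number $f\in\mathbb F$ is a *faithful rounding* of a real $y$ if $y$ lies strictly between the predecessor and the successor of $f$. Equivalently, no $g\in\mathbb F$ satisfies $f<g\le y$ or $y\le g<f$.

The argument $x\in\mathbb F$ is fixed. For a real polynomial $q=\sum b_iX^i$ we put

$$
\|q\|=\sum_i|b_i|\,|x|^i,\qquad \operatorname{cond}(q,x)=\frac{\|q\|}{|q(x)|}.
$$

Thus $|q(x)|\le\|q\|$. The condition number is taken to be infinite when $q(x)=0$. Constant polynomials are evaluated exactly, so we suppose that $p$ has degree $n\ge1$.

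## 2 From residuals to the compensated Horner algorithm

### 2.1 The residuals of the Horner algorithm

We let Horner's rule accept real coefficients, which it rounds on input. For coefficients in $\mathbb F$ this is the usual algorithm.

**Algorithm 1.** Horner's rule for $q=\sum_{i=0}^m b_iX^i$.

> function $h_0=\mathsf{Horner}(q,x)$
>
> $h_m=\operatorname{fl}(b_m)$
>
> for $i=m-1,\dots,0$: $\quad h_i=(h_{i+1}\otimes x)\oplus\operatorname{fl}(b_i)$

Set $h_{m+1}=0$. The *residual polynomial* of this computation is defined, in exact arithmetic, by

$$
Rq=\sum_{i=0}^m e_iX^i,\qquad e_i=h_{i+1}x+b_i-h_i .
$$

**Lemma 1.** *Let $q=\sum_{i=0}^m b_iX^i$ be a real polynomial. Take $k=2m+1$, or $k=2m$ if all the $b_i$ belong to $\mathbb F$. If $k\mathbf u<1$, then*

$$
q(x)=\mathsf{Horner}(q,x)+(Rq)(x)\qquad\text{and}\qquad \|Rq\|\le\gamma_k\|q\|. \tag{4}
$$

*Proof.* Summing $h_jx^j-h_{j+1}x^{j+1}=(b_j-e_j)x^j$ over $j\ge i$ gives

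$$
h_ix^i=\sum_{j=i}^m(b_j-e_j)x^j. \tag{5}
$$

The case $i=0$ is the identity in (4). Moreover, (5) shows that every $|h_ix^i|$ is at most $M=\|q\|+\|Rq\|$.

Let $d_i=|b_i-\operatorname{fl}(b_i)|$, so that $|e_m|=d_m$. For $i<m$, the residual $e_i$ is the sum of the errors made in rounding the product, the sum and the coefficient at step $i$. By (2),

$$
|e_i|\le\mathbf u|h_{i+1}x|+\mathbf u|h_i|+d_i. \tag{6}
$$

Multiplying by $|x|^i$ and summing, we get $\|Rq\|\le 2m\mathbf uM+\sum_{i=0}^m d_i|x|^i$. The last sum is at most $\mathbf u\|q\|\le\mathbf uM$, and it vanishes if all the $b_i$ belong to $\mathbb F$. Hence

$$
\|Rq\|\le k\mathbf u\,\bigl(\|q\|+\|Rq\|\bigr),
$$

which is the inequality in (4). ∎

### 2.2 The compensated algorithm

The algorithms $\mathsf{TwoSum}$ of Knuth [5] and $\mathsf{TwoProd}$ of Dekker and Veltkamp [1] return a rounded result together with its exact error. For $a,b\in\mathbb F$, their outputs are the following pairs of floating point numbers [8, Theorem 3.4]:

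$$
\mathsf{TwoSum}(a,b)=[\,a\oplus b,\ a+b-(a\oplus b)\,],\qquad
\mathsf{TwoProd}(a,b)=[\,a\otimes b,\ ab-(a\otimes b)\,].
$$

Apart from the standard model, this specification is the only result that our proofs take from the literature.

**Algorithm 2** ([2], [7, Algorithm 6]). Compensated evaluation of $p=\sum_{i=0}^n a_iX^i$, with $a_i\in\mathbb F$.

> function $\overline r=\mathsf{CompHorner}(p,x)$
>
> $s_n=a_n$
>
> for $i=n-1,\dots,0$: $\quad[w_i,\pi_i]=\mathsf{TwoProd}(s_{i+1},x);\quad[s_i,\sigma_i]=\mathsf{TwoSum}(w_i,a_i)$
>
> $\widehat r=s_0$
>
> $\widehat c=\mathsf{Horner}\bigl(\sum_{i=0}^{n-1}(\pi_i\oplus\sigma_i)X^i,\ x\bigr)$
>
> $\overline r=\widehat r\oplus\widehat c$

The $s_i$ are the iterates of Algorithm 1 applied to $p$. The residual of index $n$ is zero, and for $i<n$ the residual is $s_{i+1}x+a_i-s_i=\pi_i+\sigma_i$. Since $\pi_i\oplus\sigma_i=\operatorname{fl}(\pi_i+\sigma_i)$, we have

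$$
Rp=\sum_{i=0}^{n-1}(\pi_i+\sigma_i)X^i,\qquad
\widehat r=\mathsf{Horner}(p,x),\qquad
\widehat c=\mathsf{Horner}(Rp,x). \tag{7}
$$

## 3 The a priori condition

### 3.1 Accuracy before the last rounding

By (7), both passes of the compensated algorithm are instances of Algorithm 1, so Lemma 1 applies to each.

**Lemma 2.** *If $2n\mathbf u<1$, the values computed by Algorithm 2 satisfy*

$$
|p(x)-(\widehat r+\widehat c)|\le\gamma_{2n-1}\|Rp\|\le\gamma_{2n-1}\gamma_{2n}\|p\|. \tag{8}
$$

*Proof.* Apply Lemma 1 to $p$ with $k=2n$, and to $Rp$ with $m=n-1$ and $k=2n-1$. The two identities give $p(x)=\widehat r+\widehat c+(RRp)(x)$. The two inequalities give $\|RRp\|\le\gamma_{2n-1}\|Rp\|\le\gamma_{2n-1}\gamma_{2n}\|p\|$. ∎

### 3.2 Faithfulness of the last rounding

It remains to say how close a real number must be to $y$ for its rounding to be faithful to $y$.

**Lemma 3.** *Let $y,z$ be real numbers and $f=\operatorname{fl}(z)$. If $|y-z|<\frac{\mathbf u}{2}\max(|y|,|f|)$, then $f$ is a faithful rounding of $y$.*

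*Proof.* Suppose not. By symmetry we may assume that $f<g\le y$ for some $g\in\mathbb F$. Since $z$ is at least as close to $f$ as to $g$, we have $z\le(f+g)/2$. Using (3), and then $|y|\le|g|+(y-g)$, we obtain

$$
y-z\ \ge\ (y-g)+\frac{g-f}{2}\ \ge\ (y-g)+\frac{\mathbf u}{2}\max(|g|,|f|)\ \ge\ \frac{\mathbf u}{2}\max(|y|,|f|).
$$

This contradicts the hypothesis. ∎

**Theorem 4.** *Let $p$ have degree $n\ge1$ and coefficients in $\mathbb F$, and let $x\in\mathbb F$. Assume that $2n\mathbf u<1$ and that no underflow or overflow occurs. If*

$$
\operatorname{cond}(p,x)<\frac{\mathbf u}{2\,\gamma_{2n-1}\gamma_{2n}}, \tag{9}
$$

*then $\mathsf{CompHorner}(p,x)$ is a faithful rounding of $p(x)$. In particular, this holds under condition (1).*

*Proof.* By (8) and (9), $|p(x)-(\widehat r+\widehat c)|<\frac{\mathbf u}{2}|p(x)|$. Lemma 3 applies with $y=p(x)$ and $z=\widehat r+\widehat c$. Finally, (1) implies (9) because $\frac{1-\mathbf u}{2+\mathbf u}<\frac12$ and $\gamma_{2n-1}<\gamma_{2n}$. ∎

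*Remark.* The bound $\|Rp\|\le\gamma_{2n}\|p\|$ is relation (12) of [7], where it is attributed to [2]. The proof printed in [7] infers it from an identity for the single value $(Rp)(x)$. That step needs a further argument, since the terms of $(Rp)(x)$ may cancel. Lemma 1 bounds $\|Rp\|$ directly.

## 4 The dynamic condition and the validated error bound

The second condition of Langlois and Louvet [7, Theorem 9] can be checked in floating point arithmetic. Suppose that $2(n+1)\mathbf u<1$, so that the denominators below are positive. For a positive integer $k$ with $k\mathbf u<1$, both $k\mathbf u$ and $1-k\mathbf u$ belong to $\mathbb F$. With the values of Algorithm 2, their test computes

$$
\begin{aligned}
\widehat b&=\mathsf{Horner}\Bigl(\textstyle\sum_{i=0}^{n-1}(|\pi_i|\oplus|\sigma_i|)X^i,\ |x|\Bigr),\\
\widehat\gamma&=\bigl((2n-1)\mathbf u\bigr)\oslash\bigl(1-(2n-1)\mathbf u\bigr),\\
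\widehat\alpha&=(\widehat\gamma\otimes\widehat b)\oslash\bigl(1-(2n+2)\mathbf u\bigr),\\
[\overline r,\delta]&=\mathsf{TwoSum}(\widehat r,\widehat c),\\
\widehat\beta&=(\widehat\alpha\oplus|\delta|)\oslash(1-2\mathbf u).
\end{aligned}
$$

Its correctness follows from Lemmas 2 and 3, with the same count of roundings as in [7].

**Theorem 5** ([7]). *Let $p$ have degree $n\ge1$ and coefficients in $\mathbb F$, and let $x\in\mathbb F$. Assume that $2(n+1)\mathbf u<1$ and that no underflow or overflow occurs.*

*i) If $\widehat\alpha<\frac{\mathbf u}{2}|\overline r|$, the result $\overline r$ rounds $p(x)$ faithfully.*

*ii) Whether or not this test succeeds, $|\overline r-p(x)|\le\widehat\beta$.*

*Proof.* Only nonnegative numbers are rounded in computing $\widehat b$, $\widehat\gamma$, $\widehat\alpha$ and $\widehat\beta$, and (2) gives $\operatorname{fl}(z)\ge(1-\mathbf u)z$ for $z\ge0$. Each term $(|\pi_i|+|\sigma_i|)|x|^i$ undergoes at most $2n-1$ roundings in $\widehat b$, so $\widehat b\ge(1-\mathbf u)^{2n-1}\|Rp\|$. Three more roundings produce $\widehat\alpha$. Bernoulli's inequality $(1-\mathbf u)^k\ge1-k\mathbf u$ and Lemma 2 then give

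$$
\widehat\alpha\ \ge\ \frac{(1-\mathbf u)^{2n+2}}{1-(2n+2)\mathbf u}\,\gamma_{2n-1}\|Rp\|\ \ge\ |p(x)-(\widehat r+\widehat c)|.
$$

Assertion i) now follows from Lemma 3. Since $\widehat r+\widehat c=\overline r+\delta$, we also have

$$
\widehat\beta\ \ge\ \frac{(1-\mathbf u)^2}{1-2\mathbf u}\,(\widehat\alpha+|\delta|)\ \ge\ \widehat\alpha+|\delta|\ \ge\ |\overline r-p(x)|,
$$

which is ii). ∎

## 5 Conclusion

The compensated Horner algorithm applies one procedure twice, first to $p$ and then to its residual polynomial. In the absence of underflow and overflow, each application leaves a residual whose size is at most $\gamma_k$ times that of its input, with $k=2n$ and then $k=2n-1$. Both faithfulness conditions of Langlois and Louvet follow from this fact and the spacing of floating point numbers.

The threshold (9) exceeds the threshold (1) by a factor of more than $2n/(2n-1)$; we do not claim that it is optimal. The algorithm and the dynamic test are unchanged, and we refer to [7] for accuracy tests and timings.
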